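\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nid}{N_{\mathrm{id}}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The oracle complexity of active-set identification over the $\ell_1$-ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active-set methods rest on the belief that a problem with a sparse solution should cost little more than its restriction to the support of that solution. We determine how much more it costs, in gradient evaluations, to minimize an $L$-smooth convex function over an $\ell_1$-ball of radius $\tau$ in $\R^n$. Suppose that a solution has $s$ non-zero components and strict complementarity margin $\delta$, and let $\kappa=L\tau/\delta\le n^3$. Then $\kappa^{1/3}+s\log(1+\kappa^{2/3}/s)$ evaluations are necessary and sufficient to identify the active set, up to a factor of order $(\log n)^{1/3}$. For minimization, not knowing the support costs an additive $\kappa^{1/3}$, whatever the accuracy. No strong convexity, growth condition or uniqueness of the solution is assumed. The upper bounds are attained by one deterministic method that knows neither $s$ nor $\delta$, and the lower bounds hold for all randomized methods.
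\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\begin{split}
&\min\,\varphi(x)\\
&\|x\|_1\le\tau,
\end{split}
\end{equation}
where $\tau>0$, $n\ge2$, and $\varphi\colon\R^n\to\R$ is convex with an $L$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. We write $X$ for the feasible set and $\varphi^*$ for the optimal value. Cost is measured in \emph{evaluations}, each of which returns $\varphi(x)$ and $\nabla\varphi(x)$ at one point.

The LASSO~\cite{tib} and $\ell_1$-constrained logistic regression have this form, and their solutions typically have few non-zero components. Cristofari, De Santis, Lucidi and Rinaldi~\cite{cdlr} exploit this with an estimate of the zero components, the \emph{active set}. They prove that the estimate is exact near a strictly complementary stationary point and observe large speed-ups in practice. Their analysis, which also covers non-convex objectives, is asymptotic. It leaves open how soon the active set can be found and how much can be gained by finding it.

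To discuss these questions, let $s$ be the number of non-zero components of a solution, let $\delta$ be its strict complementarity margin (Definition~\ref{def:class}), and set $\kappa=L\tau/\delta$. The known bounds are of two kinds. Those of the first kind concern particular methods, such as the proximal gradient~\cite{nsh} and the away-step Frank--Wolfe method~\cite{brz,garber}. For convex problems they generally depend on a strong convexity or growth constant, which may be arbitrarily small or zero. Those of the second kind come from safe screening~\cite{nfs}: the active set can be read from the gradient at any point with error of order $\delta^2/L$. Accelerated gradient methods reach this error in $O(\kappa)$ evaluations. The optimal error after $T$ evaluations was recently shown to be $L\tau^2/T^3$ up to logarithms~\cite{log,mbgm} (see~\cite{ouyang} for quadratics and~\cite{gn} for the lower bound), which lowers the count to about $\kappa^{2/3}$. If the solution is a vertex, an error of order $\delta\tau$ is enough (compare~\cite{garber}), but this shortcut fails for $s\ge2$, when a non-zero component can be arbitrarily small. We know of no earlier lower bound for identification that holds for all first-order methods.

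Here we answer both questions. Let
\begin{equation}\label{Gamma}
\Gamma(t)=\kappa^{1/3}+s\log\Bigl(1+\frac ts\Bigr).
\end{equation}
For $3\le s<n$ and $1\le\kappa\le n^3$, Theorem~\ref{th:main} shows that, up to a factor of order $(\log n)^{1/3}$,
\begin{itemize}
\item identifying the active set takes $\Gamma(\kappa^{2/3})$ evaluations;
\item reaching an error $\epsilon\le\delta\tau$ takes $\Gamma\bigl((L\tau^2/\epsilon)^{1/3}\bigr)$ evaluations.
\end{itemize}
Thus the exponent of $\kappa$ for identification is $1/3$ when the solution is sparse and $2/3$ when $s\ge\kappa^{2/3}$. For minimization, the second term of $\Gamma$ is needed even when the support is given, so the first term is the whole price of finding it. Both upper bounds follow from one guarantee, which holds without any complementarity assumption: given only $L$, $\tau$ and a budget of $T$ evaluations, our method returns a feasible $x$ with
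\begin{equation}\label{intro:rate}
\varphi(x)-\varphi^*\le\tau\delta_T\exp\Bigl(-\frac{cT}{s(\delta_T)}\Bigr),
\qquad \delta_T=\frac{C'L\tau\log(2n)}{T^3}.
\end{equation}
Here $c,C'>0$ are absolute constants, and $s(\delta_T)$ is the number of variables whose multiplier is smaller than $\delta_T$.

The method is an accelerated level method in the style of~\cite{lan,log}. In place of the Steiner point used in~\cite{log,mg}, it uses the barycenter of a Gaussian neighborhood of the current level set; centroids of enlarged convex bodies appear earlier in~\cite{bklls,ggkmps}. The main new step is a localization property: if this single point is nearly optimal, then the \emph{whole} level set behaves, under a change of scale, like a set of dimension $s$ plus a small $\ell_1$-ball. The method therefore comes to run at the speed of an $s$-dimensional cutting-plane method, without having to guess the support.

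Section~\ref{sec:est} contains the active-set estimate and the localization property. Section~\ref{sec:alg} gives the algorithm and its analysis. In Section~\ref{sec:lower} we build two classes of hard instances and prove the main theorem, and Section~\ref{sec:conc} closes with what remains open.

\section{The active-set estimate}\label{sec:est}
Fix a solution $x^*$ of problem~\eqref{prob} and define
\[
g^*=\nabla\varphi(x^*),\quad \lambda=\|g^*\|_\infty,\quad \mu_i=\lambda-|g_i^*|,\quad \gamma(x)=(g^*)^T(x-x^*).
\]
We call $\mu_i\ge0$ the \emph{multiplier} of the $i$th variable. For $\delta>0$, let
\[
S(\delta)=\{i\colon\mu_i<\delta\},\qquad s(\delta)=|S(\delta)|\ge1 .
\]

\begin{proposition}\label{prop:compl}
For every $x\in X$,
\begin{equation}\label{compl}
0\le\sum_{i=1}^n\mu_i|x_i|\le\gamma(x)\le\varphi(x)-\varphi^*-\frac1{2L}\|\nabla\varphi(x)-g^*\|^2 .
\end{equation}
\end{proposition}
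\begin{proof}
The point $x^*$ minimizes $(g^*)^Tx$ over $X$, so $(g^*)^Tx^*=-\lambda\tau$. Hence $\gamma(x)\ge\lambda\|x\|_1-\sum_i|g_i^*||x_i|=\sum_i\mu_i|x_i|$. The last inequality holds for every convex function with an $L$-Lipschitz gradient on $\R^n$ \cite[Theorem~2.1.5]{nest}.
\end{proof}

In particular, $g^*$ is the same for all solutions, and a variable with a positive multiplier is zero in all of them. The next definition quantifies the strict complementarity assumption of~\cite{cdlr}.

\begin{definition}\label{def:class}
The function $\varphi$ belongs to $\mathcal F(s,\delta)$ if problem~\eqref{prob} has a solution $x^*$ with at most $s$ non-zero components such that $\mu_i\ge\delta$ whenever $x_i^*=0$. Its \emph{active set} is $\bar A=\{i\colon x^*_i=0\}=\{i\colon\mu_i>0\}$.
\end{definition}

Given $x\in X$ and a bound $\Delta$ on its error, we estimate $\bar A$ by the standard safe screening rule (see~\cite{nfs})
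\[
A(x,\Delta)=\bigl\{i\colon|\nabla_i\varphi(x)|<\|\nabla\varphi(x)\|_\infty-2\sqrt{2L\Delta}\bigr\}.
\]

\begin{proposition}\label{prop:screen}
Let $x\in X$ and $\varphi(x)-\varphi^*\le\Delta$. Then $\mu_i>0$ for all $i\in A(x,\Delta)$. If $\varphi\in\mathcal F(s,\delta)$ and $\Delta\le\delta^2/(36L)$, then $A(x,\Delta)=\bar A$.
\end{proposition}
\begin{proof}
By~\eqref{compl}, $\|\nabla\varphi(x)-g^*\|\le\sqrt{2L\Delta}$. So $\|\nabla\varphi(x)\|_\infty-|\nabla_i\varphi(x)|$ differs from $\mu_i$ by at most $2\sqrt{2L\Delta}$. Both claims follow, since $4\sqrt{2L\Delta}<\delta$ in the second.
\end{proof}

\subsection{Localization property}
Our task is now to reach a very small error quickly. In this subsection we prepare the geometric tools. All sets are compact and convex, and $P_K$ is the Euclidean projection onto $K$.

For $K\ne\emptyset$ and a scale $\rho>0$, let $V(x)=\dist(x,K)^2/(2\rho^2)$. This function is convex, and its gradient $\nabla V(x)=(x-P_K(x))/\rho^2$ is $\rho^{-2}$-Lipschitz. Define
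\[
w_\rho(K)=\log\Bigl((2\pi\rho^2)^{-n/2}\int_{\R^n}e^{-V(x)}\,dx\Bigr),\qquad w_\rho(\emptyset)=-\infty .
\]
Up to scaling, $w_\rho$ is the logarithm of the Wills functional~\cite{had,mour}. Let $\nu_{\rho,K}$ be the probability measure with density proportional to $e^{-V}$, and let the \emph{center} $z_\rho(K)$ be its barycenter. Since $\int\nabla(e^{-V})=0$, we have
\begin{equation}\label{center}
z_\rho(K)=\int P_K(x)\,d\nu_{\rho,K}(x)\in K .
\end{equation}

We use two classical results. By Pr\'ekopa's theorem~\cite{prek}, integrating a log-concave function in some of its variables gives a log-concave function of the others. By Gr\"unbaum's inequality for log-concave densities~\cite[Lemma~5.12]{lv}, every closed half-space containing the barycenter has probability at least $1/e$.

The functional $w_\rho$ is monotone under inclusion, translation invariant and zero on singletons, so it is non-negative on non-empty sets. Moreover, for $K\neq\emptyset$,
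\begin{equation}\label{scale}
w_\rho(tK)=w_{\rho/t}(K)\ \text{ is concave and non-decreasing in } t>0 .
\end{equation}
The equality is a change of variables. Concavity follows from Pr\'ekopa's theorem, because $\dist(x,tK)$ is jointly convex in $(x,t)$. Finally, a non-negative concave function on $(0,\infty)$ is non-decreasing.

We first show that, when a set shrinks, either $w_\rho$ drops by a constant or the old center is close to a contracted copy of the new set.

\begin{lemma}\label{lem:cut}
Let $\emptyset\ne K'\subseteq K$, $z=z_\rho(K)$ and $z'=z_\rho(K')$. If
\[
\dist\bigl(z,\tfrac14z'+\tfrac34K'\bigr)>3\rho,
\]
then $w_\rho(K')\le w_\rho(K)-1/5$.
\end{lemma}
\begin{proof}
By separation there is a unit vector $v$ such that, with $h=\max_{y\in K'}v^Ty$,
\begin{equation}\label{sep}
v^Tz\ge\tfrac14v^Tz'+\tfrac34(h+4\rho).
\end{equation}
Let $\Phi(t)=\nu_{\rho,K'}\{x\colon v^Tx\le t\}$. This function is log-concave by Pr\'ekopa's theorem, and $\Phi(v^Tz')\ge1/e$. If $v^Tx\ge h+4\rho$ and $y\in K'$, then
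\[
\|x-4\rho v-y\|^2=\|x-y\|^2-8\rho\,v^T(x-y)+16\rho^2\le\|x-y\|^2-16\rho^2 .
\]
So the density of $\nu_{\rho,K'}$ at such a point $x$ is at most $e^{-8}$ times its density at $x-4\rho v$, which gives $\Phi(h+4\rho)\ge1-e^{-8}$. From~\eqref{sep} we obtain
\[
\Phi(v^Tz)\ge e^{-1/4}(1-e^{-8})>0.778 .
\]
On the other hand, $\nu_{\rho,K}\{x\colon v^Tx\le v^Tz\}\le1-1/e<0.633$. Since $\dist(\cdot,K')\ge\dist(\cdot,K)$, comparing the two integrals over this half-space gives $0.778\,e^{w_\rho(K')}\le0.633\,e^{w_\rho(K)}$. As $0.778/0.633>e^{1/5}$, the claim follows.
\end{proof}

Next we bound the effect of adding an $\ell_1$-ball. When $K$ is a point, the bound also follows from an inequality of McMullen~\cite{mcm}. From now on,
\[
B=\{x\colon\|x\|_1\le1\},\qquad\omega=\sqrt{2\log(2n)} .
\]

\begin{lemma}\label{lem:sum}
For $K\ne\emptyset$ and $r\ge0$, we have $w_\rho(K+rB)\le w_\rho(K)+\omega r/\rho$.
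\end{lemma}
\begin{proof}
Splitting $r$ into small parts, we may assume that $r\le\rho\omega$. Let $\E$ denote expectation under $\nu_{\rho,K}$. For $\theta\in\R^n$ we have
\[
-V(x)+\theta^T\nabla V(x)\le-V(x-\theta)+\|\theta\|^2/(2\rho^2).
\]
Exponentiating and integrating, we get $\E\,e^{\theta^T\nabla V}\le e^{\|\theta\|^2/(2\rho^2)}$. Summing over $\theta=\pm\rho\omega e_i$ gives
\[
\E\,e^{\rho\omega\|\nabla V\|_\infty}\le2n\,e^{\omega^2/2}=e^{\omega^2}.
\]
By convexity of $V$,
\[
\frac{\dist(x,K+rB)^2}{2\rho^2}=\min_{b\in rB}V(x-b)\ge V(x)-r\|\nabla V(x)\|_\infty .
\]
Jensen's inequality now yields
\[
e^{w_\rho(K+rB)-w_\rho(K)}\le\E\,e^{r\|\nabla V\|_\infty}\le\bigl(e^{\omega^2}\bigr)^{r/(\rho\omega)}=e^{\omega r/\rho}.\qedhere
\]
\end{proof}

Refining the scale by a constant factor can increase $w_\rho(K)$ by an amount of order $n$. The localization property replaces $n$ with $s(\delta)$ when $\gamma$ is small at the center. Nothing is assumed about the other points of $K$.

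\begin{proposition}\label{prop:loc}
Let $\emptyset\ne K\subseteq X$, $z=z_\rho(K)$ and $\delta>0$. Then
\[
w_{\rho/4}(K)-w_\rho(K)\le\min\Bigl\{\frac{4\omega\tau}\rho,\ 9s(\delta)+\frac{18\,\omega\,\gamma(z)}{\delta\rho}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:sum} gives $w_{\rho/4}(K)\le w_{\rho/4}(\tau B)\le4\omega\tau/\rho$, which proves the first bound.

For the second, let $K_0=\{x\in K\colon\gamma(x)\le2\gamma(z)\}$. The function $\gamma$ is affine and non-negative on $K$. By~\eqref{center} and Markov's inequality, the set $\{x\colon P_K(x)\in K_0\}$ has $\nu_{\rho,K}$-measure at least $1/2$. On this set $\dist(x,K)=\dist(x,K_0)$, and therefore
\begin{equation}\label{markov}
w_\rho(K)\le w_\rho(K_0)+\log2 .
\end{equation}
Let $Q$ be the projection of $K_0$ onto the coordinate subspace $\R^{S(\delta)}$, and let $r=2\gamma(z)/\delta$. By~\eqref{compl}, $\sum_{i\notin S(\delta)}|x_i|\le r$ on $K_0$. Hence
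\[
K_0\subseteq Q+rB,\qquad Q\subseteq K+rB .
\]
Integrating out the other coordinates, we have
\[
e^{w_\rho(Q)}=(2\pi\rho^2)^{-s(\delta)/2}\int_{\R^{S(\delta)}}e^{-\dist(x,Q)^2/(2\rho^2)}\,dx .
\]
The integral increases with $\rho$, so $w_\rho(Q)\le w_{2\rho}(Q)+s(\delta)\log2$. Together with~\eqref{markov} and two applications of Lemma~\ref{lem:sum}, this gives
\[
w_\rho(K)-w_{2\rho}(K)\le(s(\delta)+1)\log2+\frac{3\omega r}{2\rho}.
\]
The concavity in~\eqref{scale}, used at $t=1/2,1,4$, gives
\[
w_{\rho/4}(K)-w_\rho(K)\le6\bigl(w_\rho(K)-w_{2\rho}(K)\bigr).
\]
Since $6(s(\delta)+1)\log2\le9s(\delta)$, the second bound follows.
\end{proof}

\section{The algorithm}\label{sec:alg}
The algorithm stores all its evaluations. At any moment, its \emph{level set} at height $\ell$ is
\[
K(\ell)=\bigl\{y\in X\colon\varphi(x)+\nabla\varphi(x)^T(y-x)\le\ell\ \text{ for all $x$ evaluated so far}\bigr\}.
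\]
This set shrinks with time and always contains $\{y\in X\colon\varphi(y)\le\ell\}$. Iteration $k$ starts from a feasible point $x^k$ with error at most $\Delta_k$ and calls a level search twice:
\begin{itemize}
\item the first call works at the height $\varphi(x^k)$, which has already been attained. Its only purpose is to collect cuts until the center of the level set is nearly optimal, so that Proposition~\ref{prop:loc} applies;
\item the second call works at a lower height and a finer scale. It either improves $x^k$ or proves that $\Delta_k$ was too pessimistic.
\end{itemize}
The scheme is given in Algorithm~\ref{alg:main} and the level search in Algorithm~\ref{alg:level}. In this section $\delta$ is a free parameter, and we do not assume that $\varphi\in\mathcal F(s,\delta)$.

\begin{algorithm}[ht]
\caption{Localized level method}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $\delta\in(0,L\tau]$ and $\epsilon\ge0$, and set $\Delta_0=L\tau^2$
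\State Evaluate at $0$ and let $x^0$ minimize $\nabla\varphi(0)^Tx$ over $X$
\For{$k=0,1,\ldots$}
\State Evaluate at $x^k$, and set $u_k=\varphi(x^k)$ and $A^k=A(x^k,\Delta_k)$
\State If $\Delta_k\le\epsilon$, return $x^k$ and $A^k$
\State Set $r_k=\min\{\tau,\Delta_k/\delta\}$ and $t_k=(L\omega^2r_k^2/\Delta_k)^{1/3}$
\State Set $\rho_k=\omega r_k/t_k$ and $m_k=\lceil72t_k\rceil$
\State Call \texttt{Level}$(x^k,u_k,\rho_k,m_k)$ and keep only its cuts
\State Call \texttt{Level}$(x^k,u_k-\Delta_k/4,\rho_k/4,m_k)$
\State Let $x^{k+1}$ be the point it returns, or $x^{k+1}=x^k$ if it fails
\State Set $\Delta_{k+1}=\frac{15}{16}\Delta_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Level}$(y,\ell,\rho,m)$}\label{alg:level}
\begin{algorithmic}[1]
\State Set $u=\varphi(y)$, which stays fixed, and $q=0$
\While{$q<m$}
\State If $w_\rho(K(\ell))<w_{2\rho}(K(u))$, return \emph{failure}\label{line:test}
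\State Set $z=z_\rho(K(\ell))$
\State Evaluate at $x=(1-\frac1m)y+\frac1mz$, and let $K'$ be the updated $K(\ell)$
\State If $K'\ne\emptyset$, let $p$ be the projection of $z$ onto $\frac14z_\rho(K')+\frac34K'$
\If{$K'\ne\emptyset$ and $\|p-z\|\le3\rho$}
\State Set $y=(1-\frac1m)y+\frac1mp$ and $q=q+1$ \Comment{serious step}
\Else
\State Set $q=q-1$ \Comment{null step}
\EndIf
\EndWhile
\State Return $y$
\end{algorithmic}
\end{algorithm}

By~\eqref{center}, all evaluated points are feasible. The parameters satisfy
\begin{equation}\label{param}
L\rho_k^2=t_k\Delta_k,\qquad\frac{9L\rho_k^2}{2m_k}\le\frac{\Delta_k}{16},\qquad\rho_{k+1}\ge\frac{\rho_k}2,
\end{equation}
where the last inequality follows from $\rho_k^3=\omega r_k\Delta_k/L$ and $r_{k+1}\ge\frac{15}{16}r_k$.

\subsection{Complexity analysis}
We begin with the properties of a single level search.

\begin{lemma}\label{lem:level}
Consider a call of Algorithm~\ref{alg:level} with $\ell\le u$.
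\begin{itemize}
\item[(i)] Each null step decreases $w_\rho(K(\ell))$ by at least $1/5$. The call ends after at most $m+2N$ evaluations, where $N<\infty$ is its number of null steps.
\item[(ii)] If the call fails, then $\varphi^*>2\ell-u$.
\item[(iii)] If the call returns $y$, then $\varphi(y)\le(\ell+u)/2+9L\rho^2/(2m)$.
\end{itemize}
\end{lemma}
\begin{proof}
The decrease in~(i) is Lemma~\ref{lem:cut} if $K'\neq\emptyset$, and is trivial otherwise. Since $x^*\in K(u)$, the test in line~\ref{line:test} stops the call once $w_\rho(K(\ell))$ is negative. So $N$ is finite. As $q\le m$, there are at most $m+N$ serious steps.

For~(ii), suppose that $\varphi^*\le2\ell-u$. Every stored linearization is at most $\varphi^*$ at $x^*$, so $\frac12x^*+\frac12K(u)\subseteq K(\ell)$ at all times. By~\eqref{scale}, $w_\rho(K(\ell))\ge w_{2\rho}(K(u))$, and the call cannot fail.

For~(iii), consider a serious step from $y$ to $y^+$. We have $y^+-x=(p-z)/m$ and $p\in K'$. The linearization at $x$ is at most $\varphi(y)$ at $y$ and at most $\ell$ at $p$. Hence
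\[
\begin{split}
\varphi(y^+)&\le\varphi(x)+\nabla\varphi(x)^T(y^+-x)+\frac L2\|y^+-x\|^2\\
&\le\Bigl(1-\frac1m\Bigr)\varphi(y)+\frac\ell m+\frac{9L\rho^2}{2m^2}.
\end{split}
\]
A call that returns a point makes at least $m$ serious steps, and $(1-1/m)^m\le1/2$. Iterating the inequality gives $\varphi(y)-\ell\le(u-\ell)/2+9L\rho^2/(2m)$.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $k$, the first call of iteration $k$ does not fail, $u_{k+1}\le u_k$, and $u_k-\varphi^*\le\Delta_k$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:level}(ii) with $\ell=u\ge\varphi^*$. Next,
\[
u_0\le\varphi(0)+\nabla\varphi(0)^Tx^0+L\tau^2/2\le\varphi^*+\Delta_0 .
\]
If the second call of iteration $k$ fails, then $u_{k+1}=u_k<\varphi^*+\Delta_k/2$. Otherwise, Lemma~\ref{lem:level}(iii) and~\eqref{param} give $u_{k+1}\le u_k-\Delta_k/8+\Delta_k/16$. The remaining claims follow by induction.
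\end{proof}

It remains to count the null steps. Let $N_k$ and $N_k'$ be their numbers in the two calls of iteration $k$. We charge them all to the potential
\[
\Psi_k=w_{\rho_k}(K(u_k))\ge0,
\]
taken just after the evaluation at $x^k$. We call iteration $k$ \emph{early} if $\Delta_k\ge\delta\tau/2$, and \emph{late} otherwise.

\begin{proposition}\label{prop:pot}
For every completed iteration $k$,
\[
N_k+N_k'\le5(\Psi_k-\Psi_{k+1})+m_k+1+5D_k,
\]
where $D_k=8t_k$ if $k$ is early, and $D_k=9s(\delta)+162t_k$ if $k$ is late.
\end{proposition}
\begin{proof}
Write $\rho=\rho_k$ and $m=m_k$. Let $y$ be the point returned by the first call. By~\eqref{compl}, \eqref{param} and the two previous lemmas,
\[
\gamma(y)\le\varphi(y)-\varphi^*\le\tfrac{17}{16}\Delta_k .
\]
The point $y$ is a convex combination of feasible points, in which the points $p$ of the last $m$ serious steps have total weight $1-(1-1/m)^m\ge1/2$. Since $\gamma$ is affine and non-negative on $X$, one of these steps has $\gamma(p)\le\frac{17}8\Delta_k$. Let $\hat K$ be the set $K'$ of that step. From $p\in\frac14z_\rho(\hat K)+\frac34\hat K$ we get
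\[
\gamma(z_\rho(\hat K))\le4\gamma(p)\le9\Delta_k .
\]
We apply Proposition~\ref{prop:loc} to $\hat K$, recalling that $\omega r_k/\rho=t_k$. If $k$ is early, then $\tau\le2r_k$ and we use the first bound. If $k$ is late, then $\Delta_k/\delta=r_k$ and we use the second. In both cases,
\begin{equation}\label{p1}
w_{\rho/4}(\hat K)\le w_\rho(\hat K)+D_k .
\end{equation}

Just before the chosen step we have $q<m$, and at the end of the call $q=m$. At most $m$ serious steps occur in between, hence fewer than $m$ null steps. So at least $N_k-m$ null steps precede the chosen step, and
\begin{equation}\label{p2}
w_\rho(\hat K)\le\Psi_k-(N_k-m)/5 .
\end{equation}

During the second call, with $\ell=u_k-\Delta_k/4$, we have $K(\ell)\subseteq K(u_k)\subseteq\hat K$. We claim that, at its end,
\begin{equation}\label{p3}
w_{\rho/2}(K(u_k))\le w_{\rho/4}(\hat K)-(N_k'-1)/5 .
\end{equation}
If $N_k'=0$, this follows from~\eqref{scale}. Otherwise, consider the test in line~\ref{line:test} just before the last null step. It did not report failure, so $w_{\rho/2}(K(u_k))\le w_{\rho/4}(K(\ell))$ at that time. The preceding $N_k'-1$ null steps have each reduced $w_{\rho/4}(K(\ell))$ by at least $1/5$. Thus~\eqref{p3} holds at that time, and later cuts preserve it.

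Finally, $u_{k+1}\le u_k$ and $\rho_{k+1}\ge\rho/2$, so $\Psi_{k+1}$ is at most the left-hand side of~\eqref{p3}. Adding~\eqref{p1}, \eqref{p2} and~\eqref{p3} completes the proof.
\end{proof}

Summing over the iterations gives our upper bound.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that, for all $0<\delta\le L\tau$ and $0<\epsilon\le\delta\tau$, Algorithm~\ref{alg:main} returns a point with error at most $\epsilon$ after at most
\[
C\Bigl[\Bigl(\frac{L\tau\log(2n)}\delta\Bigr)^{1/3}+s(\delta)\log\frac{\delta\tau}\epsilon\Bigr]
\]
evaluations.
\end{theorem}
\begin{proof}
The accuracy follows from Lemma~\ref{lem:gap}. The completed iterations are those with $\Delta_k>\epsilon$, and the sums below run over them. By Lemma~\ref{lem:level}(i), the number of evaluations is at most
\[
2+\sum_k\bigl(1+2m_k+2N_k+2N_k'\bigr).
\]
Since $r_0=\tau$, Lemma~\ref{lem:sum} gives $\Psi_0\le\omega\tau/\rho_0=t_0$. Early iterations have $t_k\ge(\omega^2/4)^{1/3}\ge1/2$. By Proposition~\ref{prop:pot}, the number of evaluations is therefore
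\[
O\Bigl(t_0+\sum_kt_k+s(\delta)\,k_{\rm late}\Bigr),
\]
where $k_{\rm late}$ is the number of indices with $\epsilon<\Delta_k<\delta\tau/2$. If $k_{\rm late}>0$, then
\[
k_{\rm late}\le1+16\log\frac{\delta\tau}{2\epsilon}\le16\log\frac{\delta\tau}\epsilon .
\]
Moreover,
\[
t_k=\Bigl(\frac{L\tau\omega^2}\delta\Bigr)^{1/3}\min\Bigl\{\frac{\delta\tau}{\Delta_k},\frac{\Delta_k}{\delta\tau}\Bigr\}^{1/3}.
\]
So $\sum_kt_k$ is dominated by two geometric series, and $t_0+\sum_kt_k=O\bigl((L\tau\omega^2/\delta)^{1/3}\bigr)$.
\end{proof}

The parameter $\delta$ can be chosen from the budget alone, which gives~\eqref{intro:rate}.

\begin{corollary}\label{cor:budget}
Let $T$ be an integer with $T':=T/\bigl(2C(\log(2n))^{1/3}\bigr)\ge1$. Run Algorithm~\ref{alg:main} for $T$ evaluations, with $\delta=\delta_T:=L\tau/(T')^3$ and $\epsilon=0$. Then the last evaluated iterate $x^k$ satisfies
\[
\varphi(x^k)-\varphi^*\le\Delta_k\le\tau\delta_T\exp\Bigl(-\frac T{2C\,s(\delta_T)}\Bigr).
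\]
\end{corollary}
\begin{proof}
The iterates do not depend on $\epsilon$. If $\epsilon$ is set equal to the right-hand side, the bound of Theorem~\ref{th:upper} is $T/2+T/2$.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} extends to any polytope with vertices $v_1,\ldots,v_M$ and Euclidean diameter $\tau$, starting from any feasible point. One replaces $n$ by $M$ and $s(\delta)$ by $1+\dim E$, where $E$ is spanned by the vectors $v_j-x^*$ with $\gamma(v_j)<\delta\tau$. Indeed, the proof of Lemma~\ref{lem:sum} applies to the convex hull of any $M$ vectors of norm at most one and their negatives. In Proposition~\ref{prop:loc}, we project onto $x^*+E$, and we use the vectors $(v_j-x^*)/\tau$ for the first bound and their projections onto $E^\perp$ for the second.
\end{remark}

\begin{remark}
As for the method of centers of gravity, we count only evaluations. The quantities $w_\rho$ and $z_\rho$ are integrals of explicit log-concave functions and require no access to $\varphi$, but they are expensive to compute. We make no claim about running time.
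\end{remark}

\section{Lower bounds}\label{sec:lower}
Fix $n$, $L$, $\tau$, $s$, $\delta$ and $\epsilon$, and recall that $\kappa=L\tau/\delta$. We consider randomized methods that know these parameters and may evaluate anywhere in $\R^n$. Let $\Nid$ be the least $T$ such that some method making at most $T$ evaluations returns $\bar A$ with probability at least $2/3$, for every $\varphi\in\mathcal F(s,\delta)$. Define $\Nopt$ in the same way for returning a feasible point with error at most $\epsilon$.

By averaging, it suffices to bound the success probability of a deterministic method on a random function. We may also build this function, $\varphi_0$, with convenient constants $L_0$ and $\tau_0$. Indeed, passing to $\frac{L\tau^2}{L_0\tau_0^2}\varphi_0(\tau_0x/\tau)$ restores $L$ and $\tau$, and it preserves the ratios $L_0\tau_0/\text{margin}$ and $L_0\tau_0^2/\text{error}$.

Our instances are smoothed maxima of affine functions, as in~\cite{gn}. Memoryless random shifts are used against randomized methods in~\cite{log}, and hiding a minimizer digit by digit goes back to~\cite{ny,bgp}. What we add is one further affine piece, which the method is unlikely to see and which alone determines the multipliers.

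Given $\eta>0$ and a finite convex function $F$, its Moreau envelope is
\[
\tilde F(x)=\min_p\Bigl\{F(p)+\frac3{2\eta}\|p-x\|^2\Bigr\}.
\]
Let $p_F(x)$ be the minimizer. The envelope is convex, and its gradient $\frac3\eta(x-p_F(x))$ is $\frac3\eta$-Lipschitz. If $F$ is $1$-Lipschitz, then $\|p_F(x)-x\|\le\eta/3$. The definition also gives the following comparison rule.
\begin{itemize}
\item[(R)] If $F\le F'$ and the two functions agree at $p_F(x)$, then their envelopes have the same value and gradient at $x$.
\end{itemize}

Both classes of instances come from a random array with $m$ rows and an integer $J\ge1$. Cell $(k,j)$, with $1\le k\le m$ and $j\ge1$, holds an independent symbol, equal to $+$ or $-$ with probability $1/(2m)$ each, and blank otherwise. Each row ends at its $J$th non-blank symbol. To each cell we attach two $1$-Lipschitz affine functions $P_{kj}^\pm$ on $\R^m$, determined by the earlier symbols of its row, such that $M_{kj}=\max\{P_{kj}^+,P_{kj}^-\}$ satisfies
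\begin{equation}\label{mono}
M_{k,j+1}\le M_{kj}-\eta .
\end{equation}
The \emph{piece} of a non-blank cell is the function selected by its symbol, and $F$ is the maximum of all pieces.

We track what a method learns about $\tilde F$ by opening cells. Let $G$ be the maximum of the pieces opened so far, with $G=-\infty$ at the start. At an evaluation point $x$, as long as the first unopened cell of some row has $M_{kj}(x)>G(x)-\eta$, we open such a cell with the largest value $M_{kj}(x)$ and update $G$. When this stops, \eqref{mono} gives
\begin{equation}\label{stop}
M_{kj}(x)\le G(x)-\eta\quad\text{for every unopened cell.}
\end{equation}
Hence $F=G$ within distance $\eta/3$ of $x$. By~(R), the value and gradient of $\tilde F$ at $x$ are determined by the opened cells.

\begin{lemma}\label{lem:open}
If a deterministic method evaluates $\tilde F$ at $T$ points, then the expected number of opened cells is at most $3mT$, and the expected number of opened pieces is at most $3T$.
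\end{lemma}
\begin{proof}
The next cell to be opened is always determined by the symbols already seen, so its symbol has the original distribution conditionally on them. At a point $x$, call a cell a \emph{hit} if it is non-blank and its piece equals $M_{kj}(x)$ at $x$. Each opening is a hit with conditional probability at least $1/(2m)$. On average, therefore, at most $2m$ cells are opened up to the first hit.

After a hit with value $v$, we have $G(x)\ge v$, and the first unopened cell of every row has value at most $v$. By~\eqref{mono}, at most one more cell is opened in each row. This gives at most $3m$ cells per evaluation on average. Each opened cell is non-blank with conditional probability $1/m$, and the second bound follows.
\end{proof}

\subsection{Instances with one non-zero variable}
The first class accounts for the term $\kappa^{1/3}$.

\begin{proposition}\label{prop:one}
Let $s\ge1$, $2\le m\le n$, $\kappa\ge720m^3$ and $\epsilon\le\delta\tau$. Then $\Nid$ and $\Nopt$ are at least $(m-2)/6$.
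\end{proposition}
\begin{proof}
Take $J=1$, $\eta=1/(40m^2)$ and $P_{kj}^\pm(x)=x_k-j\eta$. Then $F(x)=\max_k(x_k-\xi_k)$, with $\xi_k>0$ and $\E\,\xi_k=m\eta$. Choose $i\in\{1,\ldots,m\}$ uniformly, independently of the array. Define a probability vector $\beta\in\R^m$ by $\beta_i=1/(2m-1)$ and $\beta_k=2/(2m-1)$ for $k\ne i$. Let $\tau_0=1$ and
\begin{gather*}
H(x)=\beta^Tx-\frac1{4m},\qquad F_i(x)=\max\Bigl\{H(x),\ \max_{k\ne i}(x_k-\xi_k)\Bigr\},\\
\varphi_0(x)=\tilde F_i(x_1,\ldots,x_m)-\sum_{k=1}^mx_k .
\end{gather*}
This function is convex, with $L_0=3/\eta=120m^2$.

We have $H(e_i)>1/(4m)>\eta$, while the other pieces of $F_i$ are negative at $e_i$. So $F_i=H$ within distance $\eta/3$ of $e_i$. By~(R), $\nabla_k\varphi_0(e_i)=\beta_k-1$ for $k\le m$, and the other partial derivatives vanish. Hence $e_i$ is a solution, with margin at least $\delta_0=1/(2m)$. For feasible $x$,
\[
\gamma(x)\ge\lambda-\lambda|x_i|-(\lambda-\delta_0)(1-|x_i|)=\delta_0(1-|x_i|),
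\]
so an error of at most $\delta_0/3$ forces $|x_i|\ge2/3$. Since $L_0\tau_0/\delta_0=240m^3\le\kappa/3$, rescaling turns $\delta_0$ into a number at least $3\delta$. The rescaled instance thus lies in $\mathcal F(1,\delta)$, and success in either task determines $i$.

Now run the method with $\tilde F$ in place of $\tilde F_i$. This reference run is independent of $i$. It names $i$ with probability at most $1/m$ and, by Lemma~\ref{lem:open}, opens the piece of row $i$ with probability at most $3T/m$. By Markov's inequality, $\beta^T\xi>1/(4m)$ has probability at most $4m^2\eta=1/10$.

Suppose that none of these three events occurs. Then $H(x)\le\beta^T(x-\xi)\le F(x)$, so $G\le F_i\le F$ throughout the run. By~\eqref{stop} and~(R), the true run coincides with the reference run and does not name $i$. Therefore $2/3\le(3T+1)/m+1/10$, which implies $T\ge(m-2)/6$.
\end{proof}

\subsection{Instances with many non-zero variables}
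The second class accounts for the term $s\log(1+t/s)$. In part~(i) below, the support is known to the method. In part~(ii), it is known up to a choice between two indices.

\begin{proposition}\label{prop:many}
Let $m,J\ge1$ and $m+2\le s<n$.
\begin{itemize}
\item[(i)] If $(L\tau^2/\epsilon)^{1/3}\ge11m8^J$, then $\Nopt\ge mJ/9-1$.
\item[(ii)] If $\kappa^{2/3}\ge11m8^J$, then $\Nid\ge mJ/36$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\zeta=16^{-J}$, $\eta=\zeta/(mJ)$ and $\tau_0=4m$. If cell $(k,j)$ is preceded in its row by $l$ non-blank symbols $b_{k0},\ldots,b_{k,l-1}\in\{\pm1\}$, define
\[
P_{kj}^\pm(x)=\pm4^{-l}(x_k-c_{kl})+\frac{16^{-l}}3-j\eta,\qquad c_{kl}=2-\sum_{h<l}b_{kh}4^{-h}.
\]
Condition~\eqref{mono} is clear after a blank cell. After a non-blank cell, it follows from $|c_{k,l+1}-c_{kl}|=4^{-l}$ and $\frac14+\frac1{48}\le\frac13$.

Let $\bar x=(c_{1J},\ldots,c_{mJ})\in[2/3,10/3]^m$. For $l<J$ we have $b_{kl}(\bar x_k-c_{kl})\le-\frac23\,4^{-l}$, so the corresponding piece is at most $-16^{-l}/3$ at $\bar x$. Hence
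\begin{equation}\label{low}
F(\bar x)\le-5\zeta .
\end{equation}

For a run on $\tilde F$, let $\mathcal E_T$ be the event that, after $T$ evaluations, some row has an unopened cell with $j\le mJ$. If $\mathcal E_T$ fails, every row has $J$ opened pieces or at least $mJ$ opened cells. The number of opened pieces plus $1/m$ times the number of opened cells is then at least $mJ$. By Lemma~\ref{lem:open} and Markov's inequality,
\begin{equation}\label{event}
\Pr(\mathcal E_T)\ge1-\frac{6T}{mJ}.
\end{equation}
A cell with $j\le mJ$ has $M_{kj}>-\zeta$ everywhere. So, on $\mathcal E_T$, \eqref{stop} gives $F(x)>-\zeta+\eta$, and therefore
\begin{equation}\label{high}
F(p_F(x))>-\zeta,
\end{equation}
at each of the $T$ evaluation points. In the rest of the proof, $x\in\R^m$ collects the first $m$ variables, $v$ is the next one, and $y\in\R^2$ collects the following two. The objective does not depend on the others.

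To prove~(i), let $F_0=\max\{F,-2\zeta\}$ and
\[
\varphi_0=\tilde F_0(x)-\Lambda\Bigl(\sum_kx_k+v\Bigr),\qquad\Lambda>0 .
\]
By~\eqref{low}, $\tilde F_0$ attains its minimum $-2\zeta$ at $\bar x$. So $x=\bar x$, $v=4m-\sum_k\bar x_k>0$ gives a solution with $m+1$ non-zero components. All other multipliers equal $\Lambda$, which we take large enough for the rescaled instance to lie in $\mathcal F(s,\delta)$.

Treat the output as one more evaluation point. On $\mathcal E_{T+1}$, by~\eqref{high} and~(R), the run coincides with the run on $\tilde F$, and $\tilde F_0>-\zeta$ at the output. The error then exceeds $\zeta$. Since $L_0=3/\eta$, we have
\[
L_0\tau_0^2/\zeta=48m^3J\,256^J\le(11m8^J)^3\le L\tau^2/\epsilon,
\]
so the rescaled error exceeds $\epsilon$. By~\eqref{event}, $2/3\le6(T+1)/(mJ)$, which is~(i).

To prove~(ii), let $\theta=\sqrt{mJ}$, so that $\theta^2\eta=\zeta$. Choose $a\in\{1,2\}$ uniformly, independently of the array, and define
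\begin{gather*}
H(x,y)=-2\zeta-\theta y_a,\qquad F_a(x,y)=\max\bigl\{F(x)+\theta\|y\|_1,\ H(x,y)\bigr\},\\
\varphi_0=\tilde F_a(x,y)+\frac3{2\eta}(y_1+y_2)^2-\theta\Bigl(\sum_kx_k+v+y_1+y_2\Bigr).
\end{gather*}
This function is convex, with $L_0=9/\eta$. Consider the point with
\[
x=\bar x,\qquad y=\frac{\theta\eta}3e_a,\qquad v=4m-\sum_k\bar x_k-\frac{\theta\eta}3>0,
\]
and all other variables zero. There, $p_H(x,y)=(\bar x,\frac{2\theta\eta}3e_a)$. At this proximal point $H$ equals $-8\zeta/3$, while by~\eqref{low} the other term of $F_a$ is at most $-13\zeta/3$. Rule~(R) gives $\nabla\tilde F_a(x,y)=(0,-\theta e_a)$. So the partial derivatives of $\varphi_0$ equal $-\theta$ in the $m+2$ positive variables and vanish in all others, including $y_{3-a}$. The point has $\ell_1$-norm $\tau_0$, and is thus a solution with margin $\theta$. Moreover,
\[
(L_0\tau_0/\theta)^2=1296m^3J\,256^J\le(11m8^J)^3\le\kappa^2 .
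\]
The rescaled instance therefore lies in $\mathcal F(s,\delta)$, and its active set determines $a$.

Run the method with $F(x)+\theta\|y\|_1$ in place of $F_a$. The envelope of this function is $\tilde F(x)$ plus a known function of $y$. So~\eqref{event} applies, and the run is independent of $a$. On $\mathcal E_T$, \eqref{high} shows that $F(x)+\theta\|y\|_1$ exceeds $H$ at each proximal point of the run. By~(R), the true run is the same. Hence $2/3\le1/2+6T/(mJ)$, which is~(ii).
\end{proof}

Combining the two classes with Corollary~\ref{cor:budget}, we obtain the main result.

\begin{theorem}\label{th:main}
There are absolute constants $c_1,c_2>0$ with the following property. Let $3\le s<n$, $1\le\kappa\le n^3$ and $0<\epsilon\le\delta\tau$. Let $\Gamma$ be as in~\eqref{Gamma}, and set $t_\epsilon=(L\tau^2/\epsilon)^{1/3}$. Then
\begin{gather*}
c_1\,\Gamma(\kappa^{2/3})\le\Nid\le c_2\,(\log(2n))^{1/3}\,\Gamma(\kappa^{2/3}),\\
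c_1\,\Gamma(t_\epsilon)\le\Nopt\le c_2\,(\log(2n))^{1/3}\,\Gamma(t_\epsilon).
\end{gather*}
The upper bounds hold for all $s\ge1$ and $\kappa\ge1$. They are attained by the deterministic method of Corollary~\ref{cor:budget}, which uses neither $s$ nor $\delta$.
\end{theorem}
\begin{proof}
For the upper bounds, let $t>0$ and suppose that $T'\ge3\Gamma(t)$ in Corollary~\ref{cor:budget}. Then $\delta_T\le\delta$, so $s(\delta_T)\le s$. Since $(1+a)\log(1+a)\ge a$ for $a\ge0$, we also have $T'e^{T'/(3s)}\ge t$. Using $T/(2C)\ge T'$, we obtain
\[
\Delta_k\le\frac{L\tau^2}{(T')^3}\,e^{-T'/s}\le\frac{L\tau^2}{t^3}.
\]
The choice $t=t_\epsilon$ bounds $\Nopt$. The choice $t=4\kappa^{2/3}$ gives $\Delta_k\le\delta^2/(64L)$, so $A^k=\bar A$ by Proposition~\ref{prop:screen}. As $\Gamma(4\kappa^{2/3})\le4\Gamma(\kappa^{2/3})$, this bounds $\Nid$.

For the lower bounds, let $(N,t)$ be either $(\Nid,\kappa^{2/3})$ or $(\Nopt,t_\epsilon)$, and let $c$ denote positive absolute constants. No output is correct for both $-3\delta x_1$ and $-3\delta x_2$, so $N\ge1$. Together with Proposition~\ref{prop:one}, used with $m=\lfloor(\kappa/720)^{1/3}\rfloor$ when $m\ge2$, this gives $N\ge c\,\kappa^{1/3}$.

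It remains to show that $N\ge c\,s\log(1+t/s)$. Since $s\log(1+t/s)\le t$, we may assume that $t\ge88$. Take
\[
m=\min\{s-2,\lfloor t/88\rfloor\},\qquad J=\Bigl\lfloor\log_8\frac t{11m}\Bigr\rfloor\ge1 .
\]
Proposition~\ref{prop:many} and $N\ge1$ give $N\ge mJ/36$. If $m=\lfloor t/88\rfloor$, then $mJ\ge t/176$. Otherwise, $s/3\le m\le s$ and $J\ge c\log(1+t/s)$. In both cases the claim follows.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined the number of gradient evaluations needed to identify the active set of a smooth convex problem over the $\ell_1$-ball, and to solve that problem, under strict complementarity alone. Up to a factor of order $(\log n)^{1/3}$, not knowing the support adds $(L\tau/\delta)^{1/3}$ evaluations to the cost of minimization, and no growth condition is needed for linear convergence afterwards.

Three questions remain. We do not know whether the factor $(\log n)^{1/3}$ is necessary. Our hard instances are not quadratic, so the LASSO itself may be easier. Finally, it is open whether these bounds can be attained with iterations as cheap as those of the projected-gradient method in~\cite{cdlr}.

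\end{document}
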